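# Demand Response with Energy Storage Management: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the DR-ESM algorithm of Huang, Walrand and Ramchandran, which controls the load, the grid trades and the battery of a power consumer. Their main theorem states that the energy level stays between zero and an explicit capacity of order $1/\epsilon$, and that for i.i.d. inputs the average cost is within $B\epsilon$ of the optimum, for an explicit constant $B$. We give a short, self-contained analysis that treats the energy level as a price. The storage bounds follow from the signs of four coefficients, and the cost bound from two telescoping sums. Neither an optimal stationary policy nor strong duality is needed.

The lower bound on the energy level needs a condition that the original statement omits. The condition holds automatically when the discharging rate is at most the maximum load, and the statement can fail without it. If each sale is limited to the energy in stock, we obtain the original conclusions, with the original constants, for all parameters of the model. One more telescoping sum gives an explicit $O(\epsilon)$ cost gap for finite, irreducible and aperiodic Markov inputs.

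## I. Introduction

A battery lets a consumer keep surplus renewable energy, buy power when it is cheap, and sell it when it is expensive. Demand response lets the consumer adjust the load as well. Since prices and renewable supply are hard to predict, one wants a controller that uses both options without a statistical model and has a guarantee that is easy to verify.

In this paper, we study the guarantee given by Huang, Walrand and Ramchandran for one such controller, DR-ESM [1, Theorem 2], and for its fixed-load version, ESM [1, Theorem 1]. It consists of a sample path bound on the energy level and a bound on the average cost under i.i.d. inputs.

The proof in [1] has two demanding steps. The lower bound on the energy level is obtained by determining which constraints of the per-slot program are tight, through nested cases. The cost bound is obtained by comparison with an optimal stationary randomized policy. The existence of that policy is a separate theorem [1, Theorem 4], whose proof is left to the literature.

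Several works prove bounds of this kind by Lyapunov optimization [2]. [3] treats a lossless battery without sales, using a threshold lemma and an optimal stationary policy. [4] extends the method to general storage models. [5] gives a streamlined analysis that relies on a characterization of the optimum through the closed convex set of achievable averages. [6] bounds the drift by a dual function. It relates that function to the optimal cost through Carathéodory's theorem and strong duality, and handles Markov inputs by renewal cycles. However, the arguments of [1], [3], [5] and [6] all characterize the optimal cost exactly, although a lower bound on it is enough.

A second line of work starts from the dual. [7] controls a battery by a stochastic dual subgradient method. [8] analyzes online allocation of resources that cannot be replenished, and uses only weak duality.

Our proof takes this dual view. DR-ESM values stored energy at a price that falls linearly with the energy level. A flow that loses money at this price is set to zero, which gives the storage bounds. The payments at this price telescope, and so do the payments of any competing policy at a constant price, which gives the cost bound. *The proof does not identify tight constraints, constructs no comparison policy, and uses no result from the works above.*

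The individual ideas have precedents. Lemma 1 is the analogue of [3, Lemma 2] for a lossy battery with sales. The cost argument combines the dual function bound of [6] with the use of weak duality in [8]. The stopping time, the projection and the choice of a comparison multiplier in [8] are not needed here. The Markov estimate is an unrolled form of the Poisson equation method [9], and a similar estimate for slowly changing policies appears in [10].

The theorem of [1] also needs a correction, which we have not seen elsewhere. When the discharging rate exceeds the maximum load, DR-ESM can sell energy that it does not have. We prove the stated upper bound and i.i.d. cost bound for all parameters. We prove the stated lower bound under one inequality, which is necessary for the algorithm to be feasible on all inputs. We then prove all three bounds, for all parameters, when sales are limited to the available energy.

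Section II recalls the model. Section III, with Appendices A and B, proves the main theorem. Section IV gives the counterexample and the version with limited sales. Section V treats Markov inputs, and Section VI concludes.

## II. System Model

We use the model of [1]. Time is slotted, and we omit the slot index $t$ when discussing a single slot.

### A. Load and power flows

In slot $t$ the user observes the input $\omega(t)=(p(t),q(t),r(t),S(t))$. Here $p\in[0,p_{\max}]$ is the buying price, $q\in[0,q_{\max}]$ is the selling price, $r\in[0,r_{\max}]$ is the renewable energy, and $S$ is a state in a finite set.

The user chooses a load $\tilde L\in[0,L_{\max}]$, which leaves the residual demand $L=\tilde L-r$. The user also chooses five nonnegative flows: $d_l$ (grid to load), $d_s$ (storage to load), $d_c$ (grid to storage), $r_c$ (renewable source to storage) and $h_s$ (storage to grid). An *action* is such a choice satisfying

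$$d_l+d_s=[L]^+,\qquad r_c\le[-L]^+, \tag{1}$$

$$d_l+d_c\le c_{\rm grid},\qquad d_c+r_c\le c_{\rm char},\qquad d_s+h_s\le c_{\rm dis}. \tag{2}$$

The three rate limits are positive, and $c_{\rm grid}\ge L_{\max}$.

### B. Energy storage dynamics

Let $0<\eta_i\le1\le\eta_e$. The inflow, outflow and net inflow of the storage are

$$u=\eta_i(d_c+r_c),\qquad v=\eta_e(d_s+h_s),\qquad b=u-v.$$

Starting from a given $E(0)$, the energy level follows $E(t+1)=E(t)+b(t)$. The energy-availability constraint is

$$v(t)\le E(t). \tag{EA}$$

By (2), every action satisfies

$$b^2\le u^2+v^2\le 2B,\qquad B\triangleq\tfrac12\big[\eta_e^2c_{\rm dis}^2+\eta_i^2c_{\rm char}^2\big]. \tag{3}$$

### C. Objective

The cost of an action is

$$f=D(\tilde L,S)+p(d_l+d_c)-qh_s.$$

The disutility $D(\cdot,S)$ is a real convex function on $[0,L_{\max}]$, and is therefore bounded. The average cost of a policy is

$$f_{\rm av}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{f(t)\}.$$

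A policy is *feasible* if it always satisfies (EA). We write $f^*_{\rm av}$ for the infimum of $f_{\rm av}$ over feasible policies that keep $E(t)$ below some finite capacity.

### D. Discussion of the model

In the load-serving problem of [1], the load $\tilde L(t)$ is part of the input $\omega(t)$ and $D=0$. None of our arguments changes the load, so they cover both problems at once.

Our assumption $c_{\rm grid}\ge L_{\max}$ follows from the assumption $\eta_ic_{\rm grid}\ge\eta_eL_{\max}$ of [1]. As in [1], it is understood that the per-slot program below has a solution, which is the case when $D$ is continuous, and that decisions are measurable.

## III. Analysis of ESM and DR-ESM

### A. The algorithms as a pricing rule

Fix $\epsilon>0$ and $\theta>0$, and define the price of stored energy by

$$\lambda(t)\triangleq\epsilon\,(\theta-E(t)). \tag{4}$$

**DR-ESM (ESM when the load is given):** In slot $t$, perform an action that minimizes $f-\lambda(t)b$. Ties may be broken by any rule that does not use future inputs. ◇

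Substituting $d_l=[L]^+-d_s$ gives

$$\begin{aligned}f-\lambda b={}&D(\tilde L,S)+p[L]^+ +(p-\eta_i\lambda)\,d_c-\eta_i\lambda\, r_c\\&+(\eta_e\lambda-p)\,d_s+(\eta_e\lambda-q)\,h_s.\end{aligned} \tag{5}$$

These are the algorithms of [1]. The objective minimized there by DR-ESM equals (5) divided by $\epsilon$. The objective maximized by ESM equals the last four terms of (5) divided by $-\epsilon$.

We use one operation on actions. To *net* an action, let $m=\min[d_s,d_c]$, subtract $m$ from $d_s$ and from $d_c$, and add it to $d_l$. This sends power straight to the load instead of through the storage. Netting preserves (1), (2) and $f$, and raises $b$ by $(\eta_e-\eta_i)m$.

When $\eta_i=\eta_e=1$, we adopt the convention that the chosen minimizer is netted. This changes neither $E(t)$ nor $f(t)$, so it matters only for assertions about (EA).

**Lemma 1.** The chosen action has the following properties.

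1. If $\lambda<0$, then $d_c=r_c=0$.
2. If $\eta_e\lambda>q$, then $h_s=0$.
3. If $\eta_e\lambda>p$, then $d_s=0$. ◇

The proof is in Appendix A.

### B. Performance analysis

We need one threshold for serving the load and one for selling:

$$\theta_s\triangleq\frac{p_{\max}}{\epsilon\eta_e}+\eta_e\min[L_{\max},c_{\rm dis}],\qquad \theta_h\triangleq\frac{q_{\max}}{\epsilon\eta_e}+\eta_ec_{\rm dis}.$$

**Theorem 1.** Let $0\le E(0)\le\theta+\eta_ic_{\rm char}$. Then DR-ESM and ESM have the following properties.

(a) On every sample path, $E(t)\le\theta+\eta_ic_{\rm char}$ for all $t$.

(b) If $\theta\ge\max[\theta_s,\theta_h]$, then on every sample path, (EA) holds and $E(t)\ge0$ for all $t$.

(c) If the inputs are i.i.d., then $f_{\rm av}\le f^*_{\rm av}+B\epsilon$. ◇

The value of $\theta$ used in [1] is

$$\theta_0\triangleq\frac{\max[p_{\max},q_{\max}]}{\epsilon\eta_i}+\eta_e\min[L_{\max},c_{\rm dis}].$$

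We always have $\theta_0\ge\theta_s$. Hence Theorem 1 gives Theorems 1 and 2 of [1] whenever $\theta_0\ge\theta_h$. This includes every system with $c_{\rm dis}\le L_{\max}$. For those systems it also shows that the first term of $\theta_0$ can be multiplied by $\eta_i/\eta_e\le1$. Section IV deals with the case $\theta_0<\theta_h$.

We prove (a) and (b) here, and (c) in Appendix B.

*Proof of (a) and (b).* Both parts are by induction on $t$.

(a) If $E(t)\le\theta$, then $E(t+1)\le\theta+\eta_ic_{\rm char}$ by (2). Otherwise $\lambda(t)<0$, so $u=0$ by Lemma 1, and the level does not rise.

(b) Suppose $E(t)=\theta-\lambda(t)/\epsilon\ge0$. If $h_s>0$, Lemma 1 gives

$$E(t)\ge\theta-\frac{q_{\max}}{\epsilon\eta_e}\ge\eta_ec_{\rm dis}\ge v.$$

If $h_s=0$ and $d_s>0$, it gives

$$E(t)\ge\theta-\frac{p_{\max}}{\epsilon\eta_e}\ge\eta_e\min[L_{\max},c_{\rm dis}]\ge\eta_ed_s, \tag{6}$$

and here $\eta_ed_s=v$. If $h_s=d_s=0$, then $v=0$. Thus (EA) holds, and $E(t+1)\ge0$. ∎

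## IV. Energy Management with Limited Sales

The proof in [1] bounds the outflow of one slot by $\eta_e\min[L_{\max},c_{\rm dis}]$. This accounts for $d_s$ but not for the sale $h_s$. The next result shows that the threshold $\theta_h$ cannot be avoided.

**Proposition 1.** Suppose $\theta<\theta_h$. Then there are a constant input and a level $E(0)\in[0,\theta+\eta_ic_{\rm char}]$ for which DR-ESM and ESM violate (EA) in slot $0$. If $q_{\max}\le p_{\max}$, then also $E(1)<0$. ◇

*Proof.* Take $p=p_{\max}$, $q=q_{\max}$ and $r=0$. Since $\theta<\theta_h$, we can choose $E(0)\ge0$ with

$$\theta-\frac{q_{\max}}{\epsilon\eta_e}<E(0)<\min[\eta_ec_{\rm dis},\ \theta+\eta_ic_{\rm char}].$$

Then $\eta_e\lambda(0)<q$, so $h_s$ has a negative coefficient in (5). Every minimizer therefore has $d_s+h_s=c_{\rm dis}$, and $v=\eta_ec_{\rm dis}>E(0)$.

If $q\le p$, then also $\eta_i\lambda(0)<p$, so $d_c=0$. Since $r=0$ forces $r_c=0$, we get $E(1)=E(0)-v<0$. ∎

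For example, let $\eta_i=\eta_e=\epsilon=1$, $p_{\max}=q_{\max}=1$, $L_{\max}=c_{\rm grid}=c_{\rm char}=1$ and $c_{\rm dis}=3$. Take $E(0)=\theta=\theta_0=2$, with $p=q=1$ and $r=0$. All hypotheses of [1] hold, and $E(1)=-1$.

One remedy is to raise $\theta$ to $\theta_h$ and apply Theorem 1. The following remedy keeps the capacity of [1].

**DR-ESM (or ESM) with limited sales:** In slot $t$, compute the action of Section III-A. Perform it with $h_s$ replaced by $\min[h_s,\ E(t)/\eta_e-d_s]$. ◇

This rule changes an action only when that action violates (EA).

**Theorem 2.** Let $\theta=\theta_0$ and $0\le E(0)\le\theta+\eta_ic_{\rm char}$. With limited sales, DR-ESM and ESM are well defined and feasible, and on every sample path

$$0\le E(t)\le\theta+\eta_ic_{\rm char}\quad\text{for all }t.$$

If the inputs are i.i.d., then $f_{\rm av}\le f^*_{\rm av}+B\epsilon$. ◇

The proof is in Appendix C.

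## V. Markovian System Dynamics

The storage bounds of Theorems 1 and 2 hold path by path, so only the cost bound needs to be extended. Let $\omega(t)$ be a finite, irreducible and aperiodic Markov chain, with transition matrix $P$, stationary distribution $\pi$ and any initial distribution. Define

$$\rho_k\triangleq\max_{\omega}\sum_{\omega'}\big|P^k(\omega,\omega')-\pi(\omega')\big|,\qquad\tau\triangleq\sum_{k\ge1}\rho_k.$$

The convergence theorem for such chains [11, Theorem 4.9] states that $\rho_k\le C\alpha^k$ for some $C>0$ and $\alpha\in(0,1)$. Hence $\tau$ is finite, and it depends only on the chain.

**Theorem 3.** For these inputs, DR-ESM and ESM satisfy

$$f_{\rm av}\le f^*_{\rm av}+(1+2\tau)B\epsilon.$$

The same holds with limited sales, when $\theta$ and $E(0)$ are as in Theorem 2. ◇

This is the cost bound of [1, Theorem 3] with an explicit constant. There the proof is deferred to the renewal argument of [6]. Appendix D gives a direct proof.

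## VI. Conclusion

We analyzed ESM and DR-ESM by treating the energy level as a price. The signs in (5) give the storage bounds, and telescoping sums give the cost bounds for i.i.d. inputs and for finite, irreducible and aperiodic Markov inputs. With the parameter $\theta_0$ of [1], the unmodified algorithms are feasible for all inputs and all allowed initial levels exactly when $\theta_0\ge\theta_h$. With limited sales, the guarantees stated in [1] hold without this condition.

## Appendix A - Proof of Lemma 1

Resetting any of $d_c$, $r_c$, $h_s$ to zero preserves (1) and (2). At a minimizer, each of them therefore vanishes when its coefficient in (5) is positive. This proves parts 1 and 2.

For part 3, let $\eta_e\lambda>p$, so that $\lambda>0$. Netting lowers the objective by $\lambda(\eta_e-\eta_i)\min[d_s,d_c]$. Hence $\min[d_s,d_c]=0$, by optimality if $\eta_i<\eta_e$ and by convention otherwise.

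If $d_s>0$, then $d_c=0$. Since $c_{\rm grid}\ge L_{\max}$, we can then reset $d_s$ to zero and serve all of $[L]^+$ from the grid. The coefficient of $d_s$ in (5) is positive, so this contradicts optimality. ∎

## Appendix B - Proof of Theorem 1(c)

Let $\pi$ be the distribution of $\omega(t)$. For real $\lambda$, define

$$\phi(\lambda,\omega)\triangleq\inf\,(f-\lambda b),\qquad g(\lambda)\triangleq\int\phi(\lambda,\omega)\,\pi(d\omega),$$

where the infimum is over all actions for the input $\omega$. (The function $\phi$ is measurable. For a fixed load, the minimum over the flows is continuous in the data, and countably many loads suffice for the infimum.)

**Lemma 2.** For every real $\lambda$, we have $g(\lambda)\le f^*_{\rm av}$. ◇

*Proof.* Every policy satisfies $f(t)\ge\phi(\lambda,\omega(t))+\lambda b(t)$, and so

$$\sum_{t=0}^{T-1}f(t)\ge\sum_{t=0}^{T-1}\phi(\lambda,\omega(t))+\lambda\,[E(T)-E(0)].$$

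For a feasible policy with finite capacity, the last term is bounded. Take expectations, divide by $T$, and let $T\to\infty$. ∎

*Proof of Theorem 1(c).* The algorithm attains the infimum, so $f(t)=\phi(\lambda(t),\omega(t))+\lambda(t)b(t)$. Squaring $\lambda(t+1)=\lambda(t)-\epsilon b(t)$ gives

$$\lambda(t)b(t)=\frac{\lambda(t)^2-\lambda(t+1)^2}{2\epsilon}+\frac\epsilon2\,b(t)^2. \tag{7}$$

Summing over $t$ and using (3), we obtain

$$\sum_{t=0}^{T-1}f(t)\le\sum_{t=0}^{T-1}\phi(\lambda(t),\omega(t))+TB\epsilon+\frac{\lambda(0)^2}{2\epsilon}. \tag{8}$$

The price $\lambda(t)$ is fixed before slot $t$, so it is independent of $\omega(t)$. By Lemma 2,

$$\mathbb E\{\phi(\lambda(t),\omega(t))\}=\mathbb E\{g(\lambda(t))\}\le f^*_{\rm av}.$$

Take expectations in (8), divide by $T$, and let $T\to\infty$. ∎

## Appendix C - Proof of Theorem 2

We use only the inequalities $\theta\ge\theta_s$ and $\epsilon\theta\ge q_{\max}/\eta_e$, both of which hold for $\theta_0$. Unprimed symbols refer to the computed minimizer, and primed symbols to the performed action.

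Suppose $E(t)\ge0$. If $d_s>0$, part 3 of Lemma 1 gives (6), whatever the value of $h_s$. Hence $\eta_ed_s\le E(t)$ in every case. The limited sale is therefore nonnegative, and $v'=\min[v,E(t)]$. This gives (EA) and $E(t+1)\ge0$. Since $u'=u$, the proof of Theorem 1(a) gives the upper bound.

For the cost, let $\delta=v-v'\ge0$. Then

$$f'-\lambda b'=\phi(\lambda,\omega)+(q/\eta_e-\lambda)\,\delta.$$

If $\delta>0$, then $v'=E(t)$, so $q/\eta_e-\lambda\le\epsilon\theta-\lambda=\epsilon v'$. Whether or not $\delta$ is positive, it follows that

$$(q/\eta_e-\lambda)\,\delta+\frac\epsilon2(b')^2\le\frac\epsilon2\big[2v'\delta+(v')^2+u^2\big]\le\frac\epsilon2\big[v^2+u^2\big]\le B\epsilon.$$

Together with (7) for the performed action, this gives (8). The last step of Appendix B now applies unchanged. ∎

## Appendix D - Proof of Theorem 3

Define $g$ using the stationary distribution $\pi$. For fixed $\lambda$ we have $\mathbb E\{\phi(\lambda,\omega(t))\}\to g(\lambda)$, so the proof of Lemma 2 still applies. Inequality (8) holds on every sample path, with or without limited sales. It therefore suffices to show that, as $t\to\infty$,

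$$\mathbb E\{\phi(\lambda(t),\omega(t))-g(\lambda(t))\}\le2\tau B\epsilon+o(1). \tag{9}$$

Let $H_s(\omega)=\phi(\lambda(s+1),\omega)-\phi(\lambda(s),\omega)$. By (3), $\phi(\cdot,\omega)$ is an infimum of affine functions whose slopes are at most $\sqrt{2B}$ in absolute value. Also $|\lambda(s+1)-\lambda(s)|\le\epsilon\sqrt{2B}$. Hence $|H_s|\le2B\epsilon$.

Telescoping in the price gives

$$\begin{aligned}\phi(\lambda(t),\omega(t))-g(\lambda(t))={}&\big[\phi(\lambda(0),\omega(t))-g(\lambda(0))\big]\\&+\sum_{s=0}^{t-1}\Big[H_s(\omega(t))-\sum_\omega\pi(\omega)H_s(\omega)\Big].\end{aligned}$$

The expectation of the first bracket tends to zero. The function $H_s$ is determined by the history through slot $s$. Given that history, $\omega(t)$ has distribution $P^{t-s}(\omega(s),\cdot)$. The term with index $s$ therefore has expectation at most $2B\epsilon\rho_{t-s}$. Summing over $s$ proves (9). ∎
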